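# A distribution-free central limit theorem for mean-MAD ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** An exactly known mean absolute deviation (MAD) forces a random variable to fluctuate. Existing tail bounds for sums discard this information and are trivial at all thresholds up to the mean. We determine the largest tail probability of a sum of independent nonnegative random variables with given means and MADs, up to an error that vanishes uniformly in the threshold when no summand dominates. The bound starts as a normal tail, stays flat at level $1-1/e$, and ends as a Poisson probability. No moment beyond the first is assumed. The main tool is a sharp inequality: adding centered positive jumps to a normal variable cannot raise any quantile of level at most $1/e$. We also give sharp bounds valid for any number of summands, and show that the pooled newsvendor problem has a phase transition at profit margin $1/e$.

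*Keywords:* mean absolute deviation, probability bounds, central limit theorem, Feige's inequality, distributionally robust optimization

## 1 Introduction

The central limit theorem approximates the tail of a sum of independent random variables from their means and variances. Roos et al. (2020) argue for measuring dispersion by the MAD instead, and find the tight tail bounds for one random variable with given support, mean $\mu$ and MAD $d$. Their ambiguity set prescribes the MAD exactly, so it guarantees a certain amount of dispersion. For instance, a nonnegative $X$ satisfies $\mathbb P(X\ge\mu)\le 1-d/(2\mu)$.

This guarantee disappears in their bound for sums. MADs do not add, so only an upper estimate for the MAD of the sum is carried over, and the resulting bound equals 1 at all thresholds up to the mean. We ask whether the guaranteed dispersion accumulates when the summands are independent, and if so, what takes the place of the normal distribution.

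Let $0<d_i<2\mu_i$, and let $\mathcal F$ contain all distributions under which $X_1,\dots,X_n$ are independent and nonnegative, with $\mathbb E X_i=\mu_i$ and $\mathbb E|X_i-\mu_i|=d_i$. With $S=X_1+\dots+X_n$, we need to solve
$$\sup_{\mathbb P\in\mathcal F}\mathbb P(S\ge t).\tag{1}$$
We leave the upper ends of the supports free, so upper bounds for (1) hold for every choice of bounded supports. For common parameters with $d\le\mu$, our main result gives
$$\lim_{n\to\infty}\ \sup_{\mathbb P\in\mathcal F}\mathbb P\big(S\ge n\mu+z\,d\sqrt n\big)=\max\Big\{1-\Phi(z),\ 1-\frac1e\Big\},\qquad z\in\mathbb R,\tag{2}$$
where $\Phi$ is the standard normal distribution function.

The supremum in (2) is taken before the limit, so the classical central limit theorem does not apply. The summands may have infinite variance, and their sum may combine a normal part with jumps of many sizes. The main work is to show that no such combination is worse than both the purely normal and the purely Poisson case.

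*Outline and contributions.* Section 2.1 solves (1) asymptotically, for unequal parameters and all thresholds, and proves the underlying inequality for normal variables with jumps. Section 2.2 gives two sharp bounds that hold for every $n$. Sections 2.3 and 2.4 relate these results to earlier work. Section 3 treats the pooled newsvendor problem.

## 2 Tail probability bounds for independent sums

Write $\bar\mu=\sum_i\mu_i$ and $\bar d=\sum_i d_i$, and define
$$(\sigma_i^2,\kappa_i)=\begin{cases}(d_i^2,\ \mu_i),& d_i\le\mu_i,\\[4pt] \Big(\dfrac{\mu_i^2d_i}{2\mu_i-d_i},\ \dfrac{\mu_i^3}{(2\mu_i-d_i)^2}\Big),& d_i>\mu_i,\end{cases}\qquad \bar\sigma^2=\sum_i\sigma_i^2,\qquad \varepsilon=\frac{\max_i\kappa_i}{\bar\sigma}.$$
The proof below shows that $\sigma_i^2$ is the smallest variance that $X_i$ can have. The number $\varepsilon$ measures the relative size of the largest summand. It is of order $n^{-1/2}$ for common parameters.

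### 2.1 Asymptotically tight bounds

**Theorem 1.** *There is an absolute constant $C$ such that, for all $n$, all parameters and all $t\in\mathbb R$,*
$$\Big|\sup_{\mathbb P\in\mathcal F}\mathbb P(S\ge t)-\Psi(t)\Big|\le C\varepsilon^{1/7},$$
*where*
$$\Psi(t)=\begin{cases}1-\Phi\big((t-\bar\mu)/\bar\sigma\big),& t\le\tau,\\[3pt] 1-e^{-1},& t\in[\tau,\bar\mu],\\[3pt] 1-\exp\Big(-\dfrac{\bar d}{\bar d+2(t-\bar\mu)}\Big),& t\ge\bar\mu,\end{cases}$$
*with $\tau=\bar\mu+\bar\sigma\,\Phi^{-1}(1/e)\approx\bar\mu-0.337\,\bar\sigma$.*

The first two pieces rest on the following exact inequality, which we prove first.

**Theorem 2.** *Let $G$ be standard normal and let $L=\sum_{j=1}^k w_j(N_j-\lambda_j)$, where $w_j>0$, $N_j$ is Poisson with mean $\lambda_j$, and $G,N_1,\dots,N_k$ are independent. Then*
$$\mathbb P(G+L<z)\ge\min\{\Phi(z),\,1/e\},\qquad z\in\mathbb R.$$
*For each $z$, the right-hand side is the infimum over all such $L$.*

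*Proof.* The choice $L=0$ gives $\Phi(z)$. For $L=w(N-\lambda)$ with $\lambda<1$, the probability tends to $e^{-\lambda}$ as $w\to\infty$, and we can then let $\lambda\uparrow1$. It remains to prove the inequality. We add the jumps gradually and track a function that vanishes for the normal distribution.

*Step 1: setting.* Let $M_u=\sum_j w_jN_j(u)$ for $u\in[0,1]$, where the $N_j(\cdot)$ are independent Poisson processes with rates $\lambda_j$, independent of $G$. For $T=x-G-M_u$ put
$$y_u(x)=\big(s_u(x),m_u(x),p_u(x)\big)=\big(\mathbb ET,\ \mathbb ET^+,\ \mathbb P(T>0)\big).$$
Then $p_u(x)=\mathbb E\,\Phi(x-M_u)\in(0,1)$ is increasing in $x$, $m_u(x)=\int_{-\infty}^xp_u$, and
$$\partial_u y_u(x)=\sum_j\lambda_j\big(y_u(x-w_j)-y_u(x)\big).\tag{3}$$
Let $\varphi=\Phi'$ and $g(\zeta)=\int_{-\infty}^\zeta\Phi$. At $u=0$ we have $y_0=\gamma$, where $\gamma(\zeta)=(\zeta,g(\zeta),\Phi(\zeta))$.

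The function $I=\varphi\circ\Phi^{-1}$ is concave, since $I'=-\Phi^{-1}$. By Jensen's inequality,
$$p_u'(x)=\mathbb E\,I(\Phi(x-M_u))\le I(p_u(x)).$$
Hence $\Phi^{-1}\circ p_u$ is 1-Lipschitz. With $\zeta=\Phi^{-1}(p_u(x))$ and $a\ge0$, this gives
$$p_u(x+a)\le\Phi(\zeta+a),\qquad p_u(x-a)\ge\Phi(\zeta-a),\qquad m_u(x)\ge g(\zeta).\tag{4}$$
The last inequality follows by integrating the second over $a$.

Define
$$H(s,m,p)=p\,(s-\zeta)-(1+\ln p)\,\big(m-g(\zeta)\big),\qquad \zeta=\Phi^{-1}(p).$$
Then $H\circ\gamma=0$. We will show that $H(y_u(x))\le0$ for all $u$ and $x$. Denote the first-order remainder of $H$ by
$$R(y,\tilde y)=H(\tilde y)-H(y)-\nabla H(y)\cdot(\tilde y-y).$$

*Step 2: the normal distribution minimizes the remainder.* Fix $u$, $x$ and $w>0$. Write
$$y=y_u(x)=(s,m,p),\qquad \tilde y=y_u(x-w)=(s-w,\tilde m,\tilde p),$$
and let $r=\tilde p/p\le 1$, $\zeta=\Phi^{-1}(p)$ and $\tilde\zeta=\Phi^{-1}(\tilde p)$. Since $H$ equals $ps-m-m\ln p$ plus a function of $p$ alone, direct calculation gives
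$$R(y,\tilde y)=(1-r)\big(wp-m+\tilde m\big)+(r-1-\ln r)\,\tilde m+R_0(p,\tilde p),\tag{5}$$
where $R_0$ depends only on $p$ and $\tilde p$. The coefficients $1-r$ and $r-1-\ln r$ are nonnegative.

By (4), we have $\tilde m\ge g(\tilde\zeta)$ and $w\ge\zeta-\tilde\zeta$. Moreover,
$$wp-m+\tilde m=\int_0^w\big(p-p_u(x-w+a)\big)\,da\ \ge\int_0^{\zeta-\tilde\zeta}\big(p-\Phi(\tilde\zeta+a)\big)\,da=(\zeta-\tilde\zeta)p-g(\zeta)+g(\tilde\zeta),$$
where we used (4) and the nonnegativity of the first integrand. Formula (5) also applies to the pair $\gamma(\zeta),\gamma(\tilde\zeta)$, which has the same $p$ and $\tilde p$. Comparing the two expressions term by term yields
$$R(y,\tilde y)\ge R\big(\gamma(\zeta),\gamma(\tilde\zeta)\big).\tag{6}$$

*Step 3: the normal remainder is nonnegative.* Let $\ell=-\ln\Phi$, $\rho=\varphi/\Phi$ and $h(a)=a+\rho(a)$. Then
$$\ell'=-\rho,\qquad \rho'=-\rho h,\qquad h'(a)=1-\rho(a)h(a)=\operatorname{Var}(G\mid G<a)>0.$$
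The function $\ell h-\rho$ has derivative $\ell h'>0$ and tends to $0$ at $+\infty$, so it is negative. Since $(\ell/\rho)'=(\ell h-\rho)/\rho$, the ratio $\ell/\rho$ is decreasing.

At $\gamma(\zeta)$ we have $H_s=\Phi(\zeta)$ and $H_m=\ell(\zeta)-1$. Differentiating $H\circ\gamma=0$ then gives $H_p=-\ell(\zeta)/\rho(\zeta)$. For $a\le\zeta$, the inequality $e^v-1\ge v$ implies
$$\begin{aligned}\nabla H(\gamma(\zeta))\cdot\gamma'(a)&=\Phi(a)\Big[e^{\ell(a)-\ell(\zeta)}-1+\ell(\zeta)-\ell(\zeta)\frac{\rho(a)}{\rho(\zeta)}\Big]\\&\ge\varphi(a)\Big[\frac{\ell(a)}{\rho(a)}-\frac{\ell(\zeta)}{\rho(\zeta)}\Big]\ \ge\ 0.\end{aligned}$$
Because $H\circ\gamma=0$, the right-hand side of (6) is the integral of this expression over $a\in[\tilde\zeta,\zeta]$. Therefore $R(y,\tilde y)\ge0$.

*Step 4: conclusion.* Let $J_u(x)=H(y_u(x))$ and $\Lambda=\sum_j\lambda_j$. By (3) and Steps 2 and 3,
$$\partial_uJ_u(x)\le\sum_j\lambda_j\big(J_u(x-w_j)-J_u(x)\big),\qquad J_0=0.\tag{7}$$
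Fix $x_0$ and put $K(u)=\sup_{x\le x_0}J_u(x)^+$. We have $s_u(x)\le x$, $m_u(x)\le g(x)$, $p_u(x)\ge e^{-\Lambda}\Phi(x)$ and $-\zeta\Phi(\zeta)\le1$. Together with (4), these give
$$J_u(x)\le x^++1+g(x)\big(\Lambda+\ell(x)\big).$$
The right-hand side is bounded on $(-\infty,x_0]$, so $K$ is bounded. Integrating (7) gives
$$e^{\Lambda u}K(u)\le\Lambda\int_0^ue^{\Lambda v}K(v)\,dv,$$
and Gronwall's lemma shows that $K=0$. Thus $J_u(x)\le0$ everywhere.

Now take $u=1$ and $x=z+\sum_j\lambda_jw_j$, so that $s=z$ and $p=\mathbb P(G+L<z)$. We obtain
$$p\,(z-\zeta)\le(1+\ln p)\big(m-g(\zeta)\big).$$
If $p\le1/e$, the right-hand side is nonpositive by (4). In that case $z\le\zeta$, that is, $p\ge\Phi(z)$. ∎

The proof of Theorem 1 uses four known results. All sums in them have independent terms.

**(a) Samuels' inequality** (Ling 2026, Theorem 1.1). If $U_i\ge0$ have means $a_1\le\dots\le a_n$, $A_k=\sum_{j\ge k}a_j$ and $y>0$, then
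$$\mathbb P\Big(\sum_iU_i<A_1+y\Big)\ge\min_k\prod_{j\ge k}\Big(1-\frac{a_j}{A_k+y}\Big).$$
If $y\ge a\ge a_n>0$, the inequality $1-x\ge e^{-x/(1-x)}$ turns this into
$$\mathbb P\Big(\sum_iU_i<A_1+y\Big)\ge\exp\Big(-\frac{A_1}{A_1+y-a}\Big)\ge\frac1e.\tag{8}$$

**(b) Two-point mixtures** (see Ling 2026, Proposition 2.3). A distribution on $[0,\infty)$ with mean $\mu$ is a mixture of distributions on at most two points of $[0,\infty)$, each with mean $\mu$.

**(c) Berry–Esseen** (see Petrov 1995). Suppose centered summands are bounded in absolute value by $\alpha$ and have total variance $\sigma^2$. Then the distribution function of their sum is uniformly within $O(\alpha/\sigma)$ of that of $\sigma G$.

**(d) Kolmogorov–Rogozin** (see Petrov 1995). Let $Q(Y)=\sup_x\mathbb P(x\le Y\le x+\alpha)$ for a fixed $\alpha>0$. Then
$$Q\Big(\sum_iY_i\Big)=O\Big(\Big[\sum_i\big(1-Q(Y_i)\big)\Big]^{-1/2}\Big).$$

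Here and below, the constants in $O(\cdot)$ are absolute.

*Proof of Theorem 1.* We may assume that $\varepsilon$ is below a small absolute constant and, by scaling, that $\bar\sigma=1$. The definitions give
$$\mu_i\le\kappa_i\le\varepsilon,\qquad \frac{d_i}{\kappa_i}\le\min\Big\{1,\frac{2\mu_i-d_i}{\mu_i}\Big\},\qquad\sigma_i^2\le\kappa_id_i.\tag{9}$$
Summing the last inequality shows that $\bar d\ge1/\varepsilon$. Put $Y_i=X_i-\mu_i$, $Y=\sum_iY_i$ and $F(z)=1-\Psi(\bar\mu+z)$. We must show that
$$\inf_{\mathbb P\in\mathcal F}\mathbb P(Y<z)=F(z)+O(\varepsilon^{1/7}).$$

*Step 1: worst-case distributions.* First let $Y_i$ be the centered variable with values $-c_i$ and $\sigma_i^2/c_i$, where $c_i=\min\{d_i,\mu_i\}$. It has MAD $d_i$ and variance $\sigma_i^2$, and $|Y_i|\le\kappa_i$. By (c), $\mathbb P(Y<z)\le\Phi(z)+O(\varepsilon)$.

Next let $w=z^++\bar d/(2-4\varepsilon^2)$ and $Y_i=w(B_i-q_i)$. Here $B_i$ is Bernoulli with mean $q_i\le1/2$, chosen so that $2wq_i(1-q_i)=d_i$. Since $w\ge\kappa_i/(2\varepsilon^2)$, such a $q_i$ exists, and (9) gives
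$$q_i\le\frac{d_i}{w}\le\min\Big\{2\varepsilon^2,\ 1-\frac{d_i}{2\mu_i}\Big\}.$$
Hence $wq_i=d_i/(2-2q_i)\le\mu_i$, so the distribution belongs to $\mathcal F$. Also $w-\sum_iwq_i\ge z^+$, so $Y<z$ requires all $B_i$ to vanish. Thus
$$\mathbb P(Y<z)\le e^{-\sum_iq_i}\le e^{-\bar d/(2w)}\le F(z^+)+2\varepsilon^2.$$
The two examples show that the infimum is at most $F(z)+O(\varepsilon)$. For the converse, fix any $\mathbb P\in\mathcal F$.

*Step 2: reduction to two points for $z\le0$.* Put $\alpha=\varepsilon^{1/6}$ and $z_0=\sqrt{2\ln(1/\alpha)}\ge1$. Since $\Phi(-z_0)\le\alpha$, we may assume $-z_0\le z\le0$. As $z_0\alpha=O(\varepsilon^{1/7})$, it suffices to prove
$$\mathbb P(Y<z)\ge\min\{\Phi(z),1/e\}-O(z_0\alpha).\tag{10}$$

By (b), conditionally on independent mixing variables, $Y_i=w_i(B_i-q_i)$ with independent Bernoulli($q_i$) variables $B_i$ and $c_i:=w_iq_i\le\mu_i$. A constant component has $w_i=q_i=0$. The conditional MAD $D_i=2c_i(1-q_i)$ lies in $[0,2\mu_i)$ and has mean $d_i$.

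A nonconstant component has variance $V_i=c_i^2D_i/(2c_i-D_i)$. Minimizing over $c_i\le\mu_i$ shows that $V_i\ge v_i(D_i)$, where
$$v_i(x)=\begin{cases}x^2,&0\le x\le\mu_i,\\ \mu_i^2x/(2\mu_i-x),&\mu_i\le x<2\mu_i.\end{cases}$$
This function is convex and differentiable, with $v_i(0)=0$, $v_i(d_i)=\sigma_i^2$ and $v_i'(d_i)\le2\kappa_i$. The tangent $\Gamma_i=\sigma_i^2+v_i'(d_i)(D_i-d_i)$ therefore satisfies
$$\Gamma_i\le V_i,\qquad\Gamma_i\le v_i'(d_i)D_i\le4\varepsilon c_i.\tag{11}$$
Moreover, $\mathbb E\Gamma_i=\sigma_i^2$ and
$$\operatorname{Var}\Gamma_i\le v_i'(d_i)^2\,d_i(2\mu_i-d_i)\le4\kappa_i^2\sigma_i^2.$$
By Chebyshev's inequality, $\sum_i\Gamma_i\ge1-\alpha$ outside an event of probability at most $4\varepsilon^2/\alpha^2$. It is thus enough to prove (10) for fixed mixing variables with $\sum_i\Gamma_i\ge1-\alpha$.

Let $\mathcal I=\{i:w_i>\alpha\}$ index the large jumps. For $i\in\mathcal I$ we have $q_i\le\varepsilon/\alpha=\alpha^5$.

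*Step 3: many large jumps.* Suppose $\sum_{\mathcal I}q_i>\alpha^{-4}$. For $i\in\mathcal I$ we have $1-Q(Y_i)=q_i$, so (d) gives $Q(Y)=O(\alpha^2)$. The interval $[z,\varepsilon]$ is covered by $O(z_0/\alpha)$ intervals of length $\alpha$, and so has probability $O(z_0\alpha)$. By (8), applied to the variables $Y_i+\mu_i$, we have $\mathbb P(Y<\varepsilon)\ge1/e$. This proves (10).

*Step 4: few large jumps.* Suppose $\sum_{\mathcal I}q_i\le\alpha^{-4}$. For $i\in\mathcal I$, replace $B_i$ by an independent Poisson variable $N_i$ with the slightly smaller mean $(1-\alpha^5)q_i$. This changes any probability by at most
$$\sum_{\mathcal I}(q_i^2+\alpha^5q_i)\le2\alpha.$$
The sum $Y$ becomes $Y'+L-\alpha^5\bar c$, where
$$Y'=\sum_{i\notin\mathcal I}Y_i,\qquad L=\sum_{i\in\mathcal I}w_i(N_i-\mathbb EN_i),\qquad\bar c=\sum_{i\in\mathcal I}c_i.$$

If $\alpha^5\bar c\ge2z_0$, then $z+\alpha^5\bar c\ge1$. The variables $Y_i+\mu_i$ and $w_iN_i$ are nonnegative with means at most $\varepsilon$. So (8) gives $\mathbb P(Y'+L<1)\ge1/e$, and (10) follows.

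If $\alpha^5\bar c<2z_0$, then by (11) the variance $\sigma_0^2$ of $Y'$ satisfies
$$\sigma_0^2\ge\sum_{i\notin\mathcal I}\Gamma_i\ge1-\alpha-4\varepsilon\bar c\ge1-9z_0\alpha.$$
The terms of $Y'$ are bounded by $\alpha$. By (c) and Theorem 2,
$$\mathbb P(Y'+L-\alpha^5\bar c<z)\ge\mathbb P(\sigma_0G+L<z)-O(\alpha)\ge\min\{\Phi(z/\sigma_0),1/e\}-O(\alpha).$$
When $\sigma_0\ge1$, we have $\Phi(z/\sigma_0)\ge\Phi(z)$ because $z\le0$. Otherwise
$$\Phi(z)-\Phi(z/\sigma_0)\le|z|\varphi(z)(1/\sigma_0-1)=O(z_0\alpha).$$
This proves (10) in all cases.

*Step 5: $z>0$.* We return to the unconditional distribution and put $a=\sqrt\varepsilon\,\bar d$. On $[0,\infty)$ the function $F$ is $(2/\bar d)$-Lipschitz, so it changes by at most $4\sqrt\varepsilon$ over a distance $2a$. For $z\le2a$, the claim thus follows from the case $z=0$ by monotonicity.

Let $z>2a$. The sum $\sum_iY_i^-$ has mean $\bar d/2$ and variance at most $\varepsilon\bar d/2\le\varepsilon^2\bar d^2/2$. It falls below $\bar d/2-a$ with probability at most $\varepsilon$. Applying (8) to the variables $Y_i^+$ gives
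$$\mathbb P(Y<z)\ge\mathbb P\Big(\sum_iY_i^+<\frac{\bar d}2+z-a\Big)-\varepsilon\ge F(z-2a)-\varepsilon\ge F(z)-O(\sqrt\varepsilon).\qquad∎$$

Both families in Step 1 consist of two-point distributions. Below $\tau$ the adversary minimizes the variance. Above $\tau$ it uses rare jumps, each large enough to reach the threshold alone. For common parameters both families are identically distributed, so (2) also holds when the supremum is restricted to i.i.d. summands.

### 2.2 Tight bounds for any number of summands

Theorem 1 is informative only when $\varepsilon$ is small. The next two results are explicit and allow dominant summands. They are proved in the appendix.

**Theorem 3.** *Let $\delta\in(0,1)$ and suppose that $d_i\ge2\delta\mu_i$ for all $i$. For every $\mathbb P\in\mathcal F$ and $t\ge\bar\mu$,*
$$\mathbb P(S\ge t)\le1-\max_{k=0,1,2,\dots}\delta^k\Big(1+k(1-\delta)-\frac{\bar\mu}t\Big).$$
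*For all $\delta$, $\bar\mu$ and $t$, equality holds for some independent summands that meet these conditions.*

The term $k=0$ is Markov's inequality. At $t=\bar\mu$ the theorem gives $\mathbb P(S<\bar\mu)\ge\delta(1-\delta)$ for $\delta\le1/2$. For $\delta=1-1/k$ it gives $\mathbb P(S<\bar\mu)\ge(1-1/k)^k$.

**Proposition 1.** *Independent integrable random variables with MADs $d_1,\dots,d_n$ satisfy*
$$\big(\mathbb E|S-\mathbb ES|\big)^2\ge\tfrac12\sum_id_i^2,$$
*and the constant $\frac12$ is optimal.*

### 2.3 Comparison with other bounds

Theorem 8 of Roos et al. (2020) allows arbitrary dependence. With the estimate $\bar d$ for the MAD of the sum, it gives 1 for $t\le\bar\mu$ and $\min\{\bar d/(2(t-\bar\mu)),\,\bar\mu/t\}$ for $t>\bar\mu$. Independence alone does not improve the first value. If the constraints are relaxed to $\mathbb E|X_i-\mu_i|\le d_i$, constant summands become feasible and (1) equals 1 for all $t\le\bar\mu$. The first two pieces of $\Psi$ are therefore due to the exact MAD constraint.

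For common parameters and a fixed support $[0,b]$, the Berry–Esseen theorem applies uniformly, and the tail probability at the mean tends to $1/2$. Its error term grows with $b$, whereas the error in Theorem 1 does not depend on $b$. When $d\le\mu$, the normal piece of $\Psi$ is asymptotically attained as soon as $b\ge\mu+d$. The other two pieces require supports that grow with $n$.

Samuels' inequality is exact when only the means are known. It requires $t>\bar\mu$, and its bound on $\mathbb P(S\ge t)$ tends to 1 as $t\downarrow\bar\mu$. Step 5 shows that the third piece of $\Psi$, away from the mean, is a routine consequence of it. The new content of Theorem 1 lies near and below the mean.

### 2.4 Prior work on first-moment bounds for sums

Tail bounds for independent nonnegative summands with given means go back to Samuels (1966). Feige (2006) conjectured the constant $1/e$ in (8). It was obtained by Fu et al. (2026) and Nie and Wei (2026), and Ling (2026) proved Samuels' full conjecture.

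Ling, and then Han and Nie (2026), track the probability of staying below the threshold together with the conditional mean on that event. Our pair $(p,m)$ carries the same information. Without the terms $\zeta$ and $g(\zeta)$, the inequality $H\le0$ is the Poisson limit of the Han–Nie bound. Theorem 2 needs those terms to retain the normal component without loss. The Lipschitz property behind (4) is a standard form of Gaussian isoperimetry; see Bakry and Ledoux (1996).

For weighted Bernoulli variables with a common success probability, the bound in Theorem 3 follows from Lemma 2.3 of Liu (2026), who also records the value $\delta(1-\delta)$. Theorem 3 extends it to arbitrary distributions under a MAD condition.

For random signs, Proposition 1 is the inequality of Szarek (1976). Mattner (2003) found the optimal constant for each $n$ in the i.i.d. case. Our proof follows Haagerup (1981). Related reductions appear in Havrilla and Tkocz (2021) for symmetric variables with an atom at zero, and in Zhou (2026) for Bernoulli sums.

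Within the mean-MAD literature, Postek et al. (2018) bound expectations of convex functions of independent bounded variables. Van Eck et al. (2025) study bundle pricing, which involves the smallest tail probability of an i.i.d. sum on the scale of the law of large numbers.

## 3 Distribution-free analysis of the pooled newsvendor

A newsvendor serves $n$ independent markets with demands $X_i$ from one stock. For a profit margin $\eta\in(0,1)$, the optimal order quantity is
$$q^*=\min\{q:\mathbb P(S\le q)\ge\eta\}.$$
Let $q^U$ be the supremum of $q^*$ over $\mathcal F$. Roos et al. (2020) compute this quantity for one market.

**Corollary 1.** *Fix $\eta\ne1/e$. As $\varepsilon\to0$,*
$$q^U=\begin{cases}\bar\mu+\bar\sigma\,\Phi^{-1}(\eta)+o(\bar\sigma),&\eta<1/e,\\[4pt]\bar\mu+\dfrac{\bar d}2\Big(\dfrac1{\ln(1/\eta)}-1\Big)+o(\bar d),&\eta>1/e.\end{cases}$$

*Proof.* If $\inf_{\mathcal F}\mathbb P(S<t)>\eta$, then $q^U\le t$. If this infimum is below $\eta$, then $q^U\ge t$. Apply Theorem 1 with $t=\bar\mu+z\bar\sigma$ when $\eta<1/e$, and with $t=\bar\mu+z\bar d$ when $\eta>1/e$. In each case $1-\Psi(t)$ is a fixed, continuous and strictly increasing function of $z$ near the point where it equals $\eta$. Solving for that point gives the result. ∎

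For identical markets and a margin below $1/e$, every admissible demand distribution calls for ordering less than the mean, by an amount at least of order $\sqrt n$. For a margin above $1/e$, some admissible distribution calls for a safety stock of order $n$.

## 4 Conclusion and outlook

Exact MAD information accumulates under independence. When $d_i\le\mu_i$, the MADs add in squares, and the normal distribution gives the asymptotically smallest lower-tail probability up to level $1/e$. Beyond that level a Poisson distribution takes over.

We have not optimized the exponent $1/7$ or computed $C$, and we have not solved (1) exactly for fixed $n$ and given parameters. Another open case is that of supports whose length is a fixed multiple of $\bar\sigma$. It calls for a version of Theorem 2 with bounded jumps.

## Appendix A: Proof of Theorem 3

We first reduce to distributions with a large atom at their minimum. Let $X\ge0$ have mean $\mu$ and MAD $d\ge2\delta\mu$, and let $\beta=\mathbb P(X\ge\mu)$. The conditional distribution $\nu$ of $X$ given $X\ge\mu$ has mean $\mu+a$, where $a=d/(2\beta)$. Since $d/2\le(1-\beta)\mu$, we have $\beta\le1-\delta$, and hence $a\ge\delta\mu/(1-\delta)$.

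For $0\le x<\mu$, let $\nu_x$ put mass $a/(a+\mu-x)\ge\delta$ at $x$ and distribute the rest according to $\nu$. Then $\nu_x$ has mean $\mu$. Mixing the $\nu_x$ with weights $a^{-1}(a+\mu-x)\,\mathbb P(X\in dx)$ recovers the distribution of $X$. By conditioning, we may thus assume that each $X_i$ has mass at least $\delta$ at its minimum, which lies below $\mu_i$.

For $x\in\mathbb R$ and $T=x-S$, write $s=\mathbb ET$, $m=\mathbb ET^+$ and $p=\mathbb P(T>0)$. We claim that
$$sp\le m\big(\delta^{-k}p-k(1-\delta)\big),\qquad k=0,1,2,\dots\tag{12}$$
For $k=0$ this follows from $s\le m$. For $n=0$ it follows from $\delta^{-k}\ge1+k(1-\delta)$. We proceed by induction on $n$, with $k\ge1$.

Write $T=T'+W$ with $W=\mu_n-X_n$, and put
$$p(w)=\mathbb P(T'+w>0),\qquad m(w)=\mathbb E(T'+w)^+,\qquad f(w)=\big(\delta^{-k}p(w)-1\big)^+.$$
The induction hypotheses for $k$ and $k-1$ together say that
$$(s+w)p(w)\le m(w)\big(\delta^{-k}p(w)-k(1-\delta)-(1-\delta)f(w)\big).$$
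Taking expectations over $W$ shows that (12) follows from
$$\operatorname{Cov}\big(\delta^{-k}m(W)-W,\ p(W)\big)\le(1-\delta)\,\mathbb E[m(W)f(W)].\tag{13}$$

For $w'<w$ we have $0\le m(w)-m(w')\le(w-w')p(w)$, and therefore
$$\big[\delta^{-k}(m(w)-m(w'))-(w-w')\big]\big(p(w)-p(w')\big)\le m(w)f(w).$$
Let $W'$ be an independent copy of $W$. The covariance in (13) is the expectation of this left-hand side at $(W,W')$, restricted to $W'<W$. Since $W$ has mass at least $\delta$ at its maximum, $\mathbb P(W'<W\mid W)\le1-\delta$. This proves (13) and hence (12).

Now take $x=t\ge\bar\mu$. Then $s=t-\bar\mu\ge0$ and $0<m\le tp$. Dividing (12) by $m$ gives
$$1-\bar\mu/t\le\delta^{-k}p-k(1-\delta),$$
which is the stated bound.

For equality, let $k=\lfloor\bar\mu/(t(1-\delta))\rfloor$ and $X_i=tB_i$. Take $k$ Bernoulli variables $B_i$ with mean $1-\delta$, and one with mean $\bar\mu/t-k(1-\delta)$, omitted if this is zero. Then $d_i/(2\mu_i)=\mathbb P(B_i=0)\ge\delta$ and $\mathbb P(S<t)=\delta^k(1+k(1-\delta)-\bar\mu/t)$. ∎

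## Appendix B: Proof of Proposition 1

Discard constant summands and scale so that $\sum_id_i^2=1$. Jensen's inequality gives $\mathbb E|S-\mathbb ES|\ge\max_id_i$, so we may assume that $r_i:=d_i^{-2}\ge2$ for all $i$.

Replacing each $X_i$ by its conditional expectation given $\mathbf 1\{X_i>\mathbb EX_i\}$ preserves $d_i$ and does not increase the MAD of the sum. So let $X_i-\mathbb EX_i=w_i(B_i-q_i)$, with characteristic function $\chi_i$, and put $\theta_i=4q_i(1-q_i)$. Then $d_i=\theta_iw_i/2$, and by convexity
$$|\chi_i(u)|^{r_i}=\big(1-\theta_i+\theta_i\cos^2(w_iu/2)\big)^{r_i/2}\le1-\theta_i+\theta_i|\cos(w_iu/2)|^{r_i}.$$

Haagerup (1981) proved that
$$\frac2\pi\int_0^\infty\frac{1-|\cos(u/\sqrt r)|^r}{u^2}\,du\ge\frac1{\sqrt2},\qquad r\ge2.$$
The Fourier formula for the first absolute moment and the AM–GM inequality with weights $1/r_i$ now give
$$\begin{aligned}\mathbb E|S-\mathbb ES|&=\frac2\pi\int_0^\infty\frac{1-\operatorname{Re}\prod_i\chi_i(u)}{u^2}\,du\\&\ge\sum_i\frac{\theta_i}{r_i}\cdot\frac2\pi\int_0^\infty\frac{1-|\cos(w_iu/2)|^{r_i}}{u^2}\,du\ \ge\ \sum_i\frac{d_i}{\sqrt{2r_i}}=\frac1{\sqrt2}.\end{aligned}$$
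Two independent random signs give equality. ∎
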